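# The final classifier of ε-greedy passive-aggressive learning can be exponentially worse than its average

Claude

*Autonomous unpublished manuscript*

**Abstract**

On one-versus-all separable i.i.d. data, the hard-margin Bandit Passive-Aggressive algorithm with ε-greedy exploration produces classifiers whose average error over $T$ rounds is at most $KB/(\varepsilon T)$. Here $K$ is the number of labels and $B$ is the squared inverse margin. We show that the final classifier obeys no such bound. For fixed $K$, $\varepsilon=1/B$ and $e^{\sqrt B}\le T\le e^B$, its worst-case error is $\exp(\tilde\Theta(\sqrt B))/T$: we construct an example and prove a matching upper bound. The construction also yields a final error of at least $T^{-1/2-o(1)}$ with $\varepsilon=1/2$ and with $K,B$ polylogarithmic in $T$, on data where uniform exploration achieves $T^{-1+o(1)}$. The examples depend on the horizon, are high-dimensional, and assume exact arithmetic.

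*Keywords:* Bandit classification, Passive-aggressive learning, Last iterate, Lower bounds

## 1. Introduction

In bandit classification, a learner proposes one of $K$ labels and is told only whether it was right (see Kakade et al. (2008)). Zhong and Daucé (2016) address this problem with the Bandit Passive-Aggressive algorithm (BPA), which applies the update of Crammer et al. (2006) to the played label alone. They bound its cumulative squared loss under every playing policy.

Their discussion and experiments also concern the *final* classifier. They argue that an ε-greedy policy eventually classifies correctly, and they measure a final error that hardly depends on $\varepsilon$. A cumulative bound does not say when the errors occur, however, and square-summable losses need not vanish after finitely many rounds. This leaves open how far their guarantee extends to the classifier held at round $T$.

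We show that the extension has an exponential price in the worst case, even on i.i.d. data, and we determine its exponent in the margin up to logarithmic factors. The cause is specific to the bandit setting. The greedy rule plays a label whose score is slightly too low, but neglects a label whose score is much too low. It can thereby select a precisely ordered sequence of updates from a random stream. We use such a sequence to move an error from very rare examples to exponentially more frequent ones.

## 2. Outlook

### 2.1. Bandit passive-aggressive learning

The examples $(x_t,y_t)\in(\mathbb R^d\setminus\{0\})\times\{1,\dots,K\}$ are i.i.d., with $K\ge2$. Their distribution is *$B$-separable* if there are $R$ and $U=(U_1,\dots,U_K)\in\mathbb R^{Kd}$ with $R^2\|U\|^2\le B$ such that, almost surely,
$$\|x\|\le R,\qquad \langle U_y,x\rangle\ge1,\qquad \langle U_k,x\rangle\le-1\quad(k\ne y).$$
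This forces $B\ge K$. We study the hard-margin algorithm, for which Zhong and Daucé state their theorems.

> **Algorithm 1.** BPA with ε-greedy exploration
>
> Start from $W_0=(w_1,\dots,w_K)=0$. In round $t=1,2,\dots$:
> 1. Compute the greedy label $\hat y_t\in\arg\max_k\langle w_k,x_t\rangle$, breaking ties arbitrarily.
> 2. Draw an independent *coin* $\xi_t$, equal to $0$ with probability $1-\varepsilon$ and to each of $1,\dots,K$ with probability $\varepsilon/K$.
> 3. Play $\tilde y_t=\hat y_t$ if $\xi_t=0$, and $\tilde y_t=\xi_t$ otherwise.
> 4. Set $\sigma_t=1$ if $\tilde y_t=y_t$, and $\sigma_t=-1$ otherwise.
> 5. Set $l_t=[1-\sigma_t\langle w_{\tilde y_t},x_t\rangle]_+$ and add $\sigma_tl_tx_t/\|x_t\|^2$ to $w_{\tilde y_t}$. Call the result $W_t$.

We call $w_k$ *row $k$*, and write
$$\Lambda=K/\varepsilon,\qquad \mathrm{err}_t=P(\hat y_t\ne y_t).$$
Thus $\mathrm{err}_t$ is the expected test error of $W_{t-1}$. As in the experiments of Zhong and Daucé, exploratory plays are not counted as errors.

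### 2.2. Cumulative error

Rescaling the data changes no prediction, so take $R=1$ for all upper bounds. Let $z_t\in\mathbb R^{Kd}$ contain $\sigma_tx_t$ in block $\tilde y_t$ and zeros elsewhere. The update is the projection onto $\{W:\langle W,z_t\rangle\ge1\}$. If $\langle Y,z_t\rangle\ge1+\lambda$ with $\lambda\ge0$, expanding the square gives
$$\|W_{t-1}-Y\|^2-\|W_t-Y\|^2\ge\frac{l_t^2+2\lambda l_t}{\|x_t\|^2}\ge l_t^2+2\lambda\|W_t-W_{t-1}\|.\tag{1}$$
The choice $Y=U$ gives $\sum_t l_t^2\le B$, which is Theorem 1 of Zhong and Daucé. The choice $Y=2U$ gives
$$\|W_t-2U\|\le2\sqrt B,\qquad \sum_tl_t\le\sum_t\|W_t-W_{t-1}\|\le2B.\tag{2}$$
This use of an interior feasible point is classical (see Bauschke and Borwein (1996)).

If $\hat y_t\neq y_t$, either the score of $\hat y_t$ is nonnegative or the score of $y_t$ is negative. Some label therefore has loss at least $1$, and
$$P(l_t\ge1)\ge \mathrm{err}_t/\Lambda,\qquad\text{so that}\qquad\frac1T\sum_{t\le T}\mathrm{err}_t\le\frac{\Lambda B}{T}.\tag{3}$$
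With a different exploration rule, Beygelzimer et al. (2019) obtain $O(KB)$ expected mistakes in total and prove this optimal.

### 2.3. Last iterates of projections

When constraints are sampled independently of the current iterate, the last iterate is well behaved. Attia et al. (2025) prove an $O(T^{-1/2})$ rate for a class of stochastic gradient methods that includes random projections. Dereziński and Dong (2026) present the $O(1/T)$ rate for linear equations, and Schliserman and Koren (2026) obtain near-optimal rates in the smooth interpolation regime. These results do not cover $\varepsilon<1$, where the iterate decides which constraint is applied.

When an adversary chooses the order, many nearby projections can rotate a vector while almost preserving its norm. This classical device appears in Kopecká and Müller (2014) and in the catastrophic forgetting example of Evron et al. (2022), and we borrow it. Our task is to make the learner produce the order and the timing itself, from i.i.d. data with a margin. We know of no earlier analysis of the final error of ε-greedy BPA, above or below, with a rate.

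## 3. Our approach

### 3.1. Lower bound

**Theorem 1.** *There are absolute constants $C,m_0$ with the following property. Let $K\ge2$ and $0<\varepsilon\le0.99$. Let $m$ and $T$ be integers with $m_0\le m\le\sqrt\Lambda$ and $T\ge4^m\Lambda^7$. Then there is a finitely supported $CKm^2$-separable distribution on which Algorithm 1 has*
$$\mathrm{err}_T\ \ge\ \frac{2^m\,e^{-Cm^3/\Lambda}}{T}.$$

(construction in Section 4, proof in Appendix A)

Suppose $\min\{B/K,K/\varepsilon\}$ is large, and take $m$ to be a small multiple of its square root. The factor $KB/\varepsilon$ of (3) must then be replaced, for the final classifier, by
$$\exp\Big(\Omega\big(\sqrt{\min\{B/K,\ K/\varepsilon\}}\big)\Big).$$
The distribution depends on $T$ and $\varepsilon$. Its dimension is exponential in $m$, and the proof uses exact comparisons between extremely close scores.

### 3.2. Upper bound

**Theorem 2.** *There is an absolute constant $C$ such that, for every $B$-separable distribution, every $0<\varepsilon\le1$ and every $T\ge3$, Algorithm 1 has*
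$$\mathrm{err}_T\ \le\ \frac{(\Lambda B\ln T)^{C\sqrt B\,\ln B}}{T}.$$

(proof in Appendix B)

The exponent $\sqrt B$ has the same origin in both theorems. The margin makes a nearly lossless rotation shrink by a constant factor after about $\sqrt B$ turns. Our example performs that many turns when $K$ is fixed and $\varepsilon$ is small, and each turn doubles the frequency of the affected examples.

### 3.3. Uniform policy

**Theorem 3.** *If $\varepsilon=1$, then $\mathrm{err}_T\le3KB^{3/2}/T$ for every $B$-separable distribution and every $T\ge1$.*

(proof in Appendix C)

We include this bound for comparison. It follows from a stability argument in the style of Hardt et al. (2016), and shows that greedy play is responsible for the exponential factor.

### 3.4. Consequences

Let $\mathcal E$ be the supremum of $\mathrm{err}_T$ over $B$-separable distributions in all dimensions.

**Corollary.**

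1. *Fix $K$. For large $B$, $\varepsilon=1/B$ and $e^{\sqrt B}\le T\le e^B$,*
$$\Omega(\sqrt B)\le\ln(T\mathcal E)\le O(\sqrt B\,\ln^2B).$$
2. *Let $K=2$, $\varepsilon=(\ln T)^{-3}$ and $T\to\infty$. If $B\le(\ln T)^{2-\eta}$ for a fixed $\eta>0$, then $\mathcal E\le T^{-1+o(1)}$. If $B$ is a sufficiently large multiple of $(\ln T)^2$, then $\mathcal E\ge T^{-1/2-o(1)}$.*
3. *Let $K=\lceil\ln^3T\rceil$ and $T\to\infty$. Some $O(\ln^5T)$-separable distribution gives $\mathrm{err}_T\ge T^{-1/2-o(1)}$ for $\varepsilon=1/2$, and $\mathrm{err}_T\le T^{-1+o(1)}$ for $\varepsilon=1$.*

*Proof.* The upper bounds are Theorems 2 and 3. For the first lower bound, apply Theorem 1 with $m=\lfloor c\sqrt B\rfloor$, where $c$ is small in terms of $K$. For the other two, take the largest $m$ with $4^m\Lambda^7\le T$. Then $m\le\ln T$, $m^3\le\Lambda$ and $2^m=T^{1/2-o(1)}$. ∎

In particular, no bound $\mathrm{poly}(B,K,1/\varepsilon)\,T^{-\alpha}$ with $\alpha>1/2$ holds for the final error.

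## 4. Construction

Throughout, $m$ is sufficiently large and implicit constants are absolute.

Row 1 will make $m$ quarter-turns, in coordinates that the separator $U$ does not use. Each turn consists of one large step, caused by a *leader* example, and $m-1$ small steps, caused by *followers*. A follower whose step is not yet due is either satisfied, or so badly violated that the greedy rule does not play row 1. The large step takes the next turn's followers directly from the first condition to the second. Finally, each leader waits for a clock kept by row 2, so that the last turn ends shortly before round $T$.

### 4.1. The path

Let $e_1,\dots,e_{m+1}$ be orthonormal. Set
$$\Phi=\frac3{\sqrt m},\qquad \delta=\frac{\pi/2-\Phi}{m-1},\qquad \psi_1=\Phi,\qquad\psi_2=\dots=\psi_m=\delta.$$
Then $1/m\le\delta\le\pi/(2m)$ and $\sin^2\Phi\ge\sin3\delta$. Put $\varphi_i=\psi_1+\dots+\psi_i$ and $\chi_i=\varphi_i+\psi_i$, so that $\varphi_0=0$ and $\varphi_m=\pi/2$. For $1\le j\le m$, define
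$$u_{j,i}=\rho_{j,i}(\cos\varphi_i\,e_j+\sin\varphi_i\,e_{j+1})\quad(0\le i\le m),$$
$$v_{j,i}=-\sin\chi_i\,e_j+\cos\chi_i\,e_{j+1}\quad(1\le i\le m).$$
The radii are determined by
$$\rho_{j,i}=\rho_{j,i-1}\frac{\cos2\psi_i}{\cos\psi_i},\qquad\rho_{j+1,0}=\rho_{j,m},\qquad\rho_{m,m}=m.$$
They decrease along the path, and all are $\Theta(m)$ because $m\sum_i\psi_i^2=O(1)$. Note that $u_{j+1,0}=u_{j,m}$.

Write $D_{j,i}(u)=-\langle u,v_{j,i}\rangle$. Elementary trigonometry gives
$$u_{j,i}-u_{j,i-1}=\rho_{j,i-1}\tan\psi_i\;v_{j,i},\qquad D_{j,i}(u_{j,i-1})=\rho_{j,i-1}\sin2\psi_i.\tag{4}$$
Order the points along the path, with $0$ placed first.

**Lemma 1.** *Let $u$ be one of these points.*

- *(a) $D_{j,i}(u)=0$ if $u=0$, or if $j\ge2$ and $u$ is no later than $u_{j-1,0}$.*
- *(b) If $i\ge2$, every other $u$ earlier than $u_{j,i-1}$ has $D_{j,i}(u)\ge\rho_{j,i-1}\sin3\delta$.*
- *(c) If $u$ is later than $u_{j,i}$, then $D_{j,i}(u)\le D_{j,i}(u_{j,i})$.*
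- *(d) If $u$ is earlier than $u_{j,0}$ and is neither $u_{j-1,m-2}$ nor $u_{j-1,m-1}$, then $D_{j,1}(u)\le D_{j,1}(u_{j,0})$.*

*Proof.* (a) These points are orthogonal to $e_j$ and $e_{j+1}$.

(b) For $k\ge1$, we have $D_{j,i}(u_{j-1,k})=\rho_{j-1,k}\sin\varphi_k\sin\chi_i\ge\rho_{j,i-1}\sin^2\Phi$. Within turn $j$, we have $D_{j,i}(u_{j,k})=\rho_{j,k}\sin(\chi_i-\varphi_k)$. For $k\le i-2$ this angle lies in $[3\delta,\pi/2+\delta]$.

(c) Here $D_{j,i}(u_{j,i})=\rho_{j,i}\sin\psi_i>0$. Later in turn $j$, the angle $\chi_i-\varphi_k$ lies in $[-\pi/2,\psi_i]$. After turn $j$, we have $D_{j,i}(u)=-\cos\chi_i\,\langle u,e_{j+1}\rangle$. This is nonpositive for $i<m$, and at most $\rho_{j,m}\sin\delta$ for $i=m$.

(d) On these points $D_{j,1}(u)=\sin2\Phi\,\langle u,e_j\rangle$. By (4), the coordinate $\langle u,e_j\rangle$ does not decrease during the first $m-3$ steps of turn $j-1$. Its last three increments sum to $(\rho_{j-1,m-3}-\rho_{j-1,m-1})\tan\delta\sin\delta\ge0$. ∎

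### 4.2. The dataset

Set
$$n=m4^m,\qquad\kappa=m^{-2},\qquad\tau_j=2^{-j}T.$$
Introduce *anchors* $a_0,a_*,g_j,a_{j,i}$ for $1\le i,j\le m$, and unit vectors $h_{j,r}$ for $1\le j\le m$ and $1\le r\le n$. All these vectors are orthogonal to each other and to $e_1,\dots,e_{m+1}$. Table 1 defines the distribution. Only labels 1 and 2 occur.

**Table 1.** The examples.

| Example | Vector | Label | Probability |
|---|---|---|---|
| Starter | $a_0/2+e_1/(4\rho_{1,0})$ | 1 | $1/T$ |
| Leader $x_{j,1}$ | $-s_{j,1}v_{j,1}+(1+2\kappa)a_{j,1}+\kappa g_j$ | 2 | $\sqrt m/((1-\varepsilon)\tau_j)$ |
| Follower $x_{j,i}$, $2\le i\le m-2$ | $s_{j,i}v_{j,i}+a_{j,i}$ | 1 | $20m/((1-\varepsilon)\tau_j)$ |
| Follower $x_{j,i}$, $i=m-1,m$ | $s_{j,i}v_{j,i}+a_{j,i}$ | 1 | $m^2/((1-\varepsilon)\tau_j)$ |
| Tick $r$ of clock $j$ | $(g_j+h_{j,r})/2$ | 1 | $\Lambda/T$ |
| Target | $a_*-e_{m+1}$ | 1 | $m/\tau_m$ |
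| Each anchor | itself | 2 for $a_{j,1}$, otherwise 1 | an equal share of the rest |

Since $T\ge4^m\Lambda^7$ and $m^2\le\Lambda$, the examples other than anchors have total probability at most $2\Lambda^{-5}$. There are at most $2m^2$ anchors.

It remains to fix the scales. Take $\|a_*\|=\|g_j\|=1$ and $\|a_0\|=1/(2\rho_{1,0})$. For followers, take
$$s_{j,i}=\frac2{\rho_{j,i-1}\sin(5\delta/2)},\qquad\|a_{j,i}\|^2=s_{j,i}^2\cos2\delta.\tag{5}$$
Both quantities are $\Theta(1)$.

The leaders use thresholds $b_j\in\{\frac12,\frac32,\dots\}$, which Appendix A chooses from the probabilities alone. Define $s_{j,1}$ and then $\|a_{j,1}\|$ by
$$s_{j,1}D_{j,1}(u_{j,0})=2+\kappa(2^{-n}+2^{-b_j}),\qquad \|x_{j,1}\|^2=\frac{(2+\kappa2^{-b_j})\,s_{j,1}}{\rho_{j,0}\tan\Phi}.\tag{6}$$
By (4), $s_{j,1}=\Theta(m^{-1/2})$, and the prescribed value of $\|x_{j,1}\|^2$ is $(2+o(1))s_{j,1}^2$. On the other hand, $\|x_{j,1}\|^2=s_{j,1}^2+(1+2\kappa)^2\|a_{j,1}\|^2+\kappa^2$. So (6) has a solution, with $\|a_{j,1}\|^2=\Theta(1/m)$.

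### 4.3. Linear separability

Let $U_k=2\sum_a\pm a/\|a\|^2$, where the sum runs over anchors and the sign is positive exactly when $a$ has label $k$. Inspection of Table 1 shows that $U$ satisfies all the margin constraints. Every example has norm $O(1)$, and
$$\|U\|^2=4K\sum_a\|a\|^{-2}=O(Km^2).$$
The distribution is therefore $O(Km^2)$-separable.

## 5. Conclusion

The cumulative guarantee of hard-margin BPA extends to its final classifier at polynomial cost under uniform play. Under ε-greedy play, with $K$ fixed, $\varepsilon=1/B$ and $e^{\sqrt B}\le T\le e^B$, the worst-case cost is $\exp(\tilde\Theta(\sqrt B))$. The insensitivity to $\varepsilon$ measured by Zhong and Daucé therefore cannot follow from separability and independence alone.

We have not determined the exact dependence on $K$ and $\varepsilon$, or whether $\mathrm{poly}(B,K,1/\varepsilon)/\sqrt T$ always bounds the final error. Our results also leave open the soft-margin update and finite-precision arithmetic.

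## Appendix A. Proof of Theorem 1

We first define an event that depends only on the draws and coins. We then compute the run of the algorithm on that event.

### A.1. The schedule

Put $t_j=T-\tau_j$, so that $t_0=0$ and $t_1=T/2$. Let $E_0$ be the event that:

- no $x_{j,i}$ is drawn with coin 1 in a round $t_{j-1}<t<T$;
- the target is not drawn with coin 1 in a round $t_m<t<T$.

Let $\eta_t\le2\Lambda^{-5}$ be the probability of the outcomes forbidden in round $t$. The examples of turn $j$ have total probability $O(m^2/\tau_j)$. Hence $\sum_t\eta_t=O(m^3/\Lambda)$, and
$$P(E_0)=\prod_t(1-\eta_t)\ge e^{-Cm^3/\Lambda}.\tag{7}$$

For the rest of A.1, condition on $E_0$. The rounds remain independent. In each round, the probabilities of the allowed outcomes are multiplied by a common factor in $[1,1.01]$.

Let $Z_j(t)$ count the distinct ticks of clock $j$ drawn with coin 2 by time $t$. Choose $b_j$ to be a half-integer nearest to $\mathbb E Z_j(t_j+\tau_j/10)$. Let $\theta_{j,0}$ be the first round in which $Z_j$ exceeds $b_j$. For $1\le i\le m$, let $\theta_{j,i}$ be the first round after $\theta_{j,i-1}$ in which $x_{j,i}$ is drawn with coin 0.

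Consider the following events.

- $E_1$: only anchors are drawn until every anchor has appeared with every coin $1,\dots,K$.
- $E_2$: every tick is drawn with coin 0 by time $t_1$.
- $E_3$: $t_j<\theta_{j,0}$ and $\theta_{j,m}\le t_{j+1}$ for every $j\le m$.
- $E_4$: for every $j<m$, the leader $x_{j+1,1}$ is not drawn with coin 0 between $\theta_{j,m-2}$ and $\theta_{j,m}$.
- $E_5$: the starter is drawn exactly once before round $T$, and this happens by time $t_1$ and with coin 0.

We show that each of $E_1,\dots,E_4$ fails with probability $o(1)$ as $m\to\infty$.

*Event $E_1$.* There are at most $2\Lambda^2$ pairs of an anchor and a nonzero coin. Before conditioning, each has probability at least $1/(4\Lambda^2)$ per round. A non-anchor therefore precedes a given pair with probability at most $8\Lambda^{-3}$. A union bound gives $16/\Lambda$.

*Event $E_2$.* The failure probability is at most $mn\,e^{-\Omega(\Lambda)}$, which is $o(1)$ since $\Lambda\ge m^2$.

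*Event $E_3$.* The variable $Z_j(t)$ is a sum of $n$ pairwise negatively correlated indicators, so its variance is at most $n/4$. Up to time $T$, its mean grows by at least $n/(3T)$ per round. Its means at times $t_j$ and $t_j+\tau_j/5$ thus lie on opposite sides of $b_j$, at distance at least $2^{-j}n/40$. By Chebyshev's inequality,
$$P\big(\theta_{j,0}\notin(t_j,\ t_j+\tau_j/5]\big)\le800\cdot4^j/n.$$
These probabilities sum to $O(1/m)$.

After $\theta_{j,0}$, the wait for the leader exceeds $\tau_j/10$ with probability at most $e^{-\sqrt m/20}$. Each subsequent round supplies the awaited follower, with coin 0, with probability at least $20m/\tau_j$. By a Chernoff bound, the $m-1$ followers take more than $\tau_j/5$ rounds with probability $e^{-\Omega(m)}$. Since $t_j+\tau_j/2=t_{j+1}$, a union bound over $j$ completes this case.

*Event $E_4$.* In each of the two waits concerned, the next leader arrives first with probability at most
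$$\frac{\sqrt m/\tau_{j+1}}{m^2/\tau_j}=2m^{-3/2}.$$
The total failure probability is at most $4m^{-1/2}$.

Finally, $E_5$ has probability at least $\lfloor T/2\rfloor(0.01/T)(1-1.01/T)^T\ge10^{-3}$. Removing the conditioning, the event $E=E_0\cap\dots\cap E_5$ satisfies
$$P(E)\ge10^{-4}e^{-Cm^3/\Lambda}.\tag{8}$$
It is determined by the rounds before $T$.

### A.2. The trajectory

Assume $E$. The anchors are orthogonal. By $E_1$, when the first non-anchor arrives, row $k$ has score exactly $1$ on the anchors of label $k$ and exactly $-1$ on the other anchors. All its remaining coordinates are zero.

Let $u$ be the projection of row 1 onto the span of $e_1,\dots,e_{m+1}$. We prove the following by induction over the remaining rounds before $T$.

**Claim.** *Apart from updates on ticks, the only updates are those of row 1 on the starter and in the rounds $\theta_{j,i}$ with $i\ge1$. The first sets $u=u_{1,0}$, and the update in round $\theta_{j,i}$ sets $u=u_{j,i}$.*

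By $E_3$ and $E_5$, these rounds occur in path order. Under the induction hypothesis, rows $2,\dots,K$ have no component along any $e_j$. We examine each kind of example.

*Ticks.* Suppose row $k$ has been played on $\nu_k$ distinct ticks of clock $j$. Then
$$\langle w_1,g_j\rangle=2-2^{-\nu_1},\qquad\langle w_k,g_j\rangle=-(2-2^{-\nu_k})\quad(k\ge2),\tag{9}$$
where the first formula is valid until the update in round $\theta_{j,1}$. Indeed, a new tick has loss $2^{-\nu_k-1}$ and moves the $g_j$-coordinate by that amount. Ticks already played remain satisfied.

The update in round $\theta_{j,1}$ lowers $\langle w_1,g_j\rangle$ from $2-2^{-n}$ by $O(\kappa/\|x_{j,1}\|^2)=O(1/m)$. Later tick updates only raise this coordinate. They cannot raise it above 2, since such an update leaves $\langle w_1,g_j+h_{j,r}\rangle=2$ with $\langle w_1,h_{j,r}\rangle\ge0$. Hence $\langle w_1,g_j\rangle\in[1,2]$ throughout.

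On every tick, row 1 therefore has positive score and the other rows have negative scores. Row 1 is greedy, so $\nu_2=Z_j$. By $E_2$, also $\nu_1=n$ after time $t_1$.

*Anchors.* The preceding bounds show that $g_j$ has zero loss in every row. Each update in the claim changes the score of any other anchor only in the direction that keeps its constraint satisfied. Anchors therefore cause no further updates.

*Starter.* At its only appearance, $u=0$. Row 1 has score $1/2$ and the other rows have score $-1/2$. Row 1 is played with loss $1/2$. The starter has squared norm $1/(8\rho_{1,0}^2)$, so the update gives $u=\rho_{1,0}e_1=u_{1,0}$.

*Follower $x_{j,i}$.* Rows $2,\dots,K$ have score $-1$ and zero loss. Until the update in round $\theta_{j,i}$, row 1 has score $1-s_{j,i}D_{j,i}(u)$. There are four cases.

- *Coin 1.* By $E_0$, the round is at most $t_{j-1}$. By $E_3$ and Lemma 1(a), the loss is zero.
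- *Coin 0, before $\theta_{j,i}$.* By the definition of $\theta_{j,i}$, the point $u$ is earlier than $u_{j,i-1}$. By Lemma 1(a,b) and (5), row 1 has score either exactly $1$ or strictly below $-1$. In the first case its loss is zero, and in the second it is not played.
- *Round $\theta_{j,i}$.* Row 1 has score $1-2\sin2\delta/\sin(5\delta/2)\in(-1,1)$, so it is played. By (4) and (5), the change in $u$ is
$$\frac{\rho_{j,i-1}\sin2\delta}{1+\cos2\delta}\,v_{j,i}=u_{j,i}-u_{j,i-1}.$$
- *After $\theta_{j,i}$.* Row 1 has score $1-s_{j,i}\big(D_{j,i}(u)-D_{j,i}(u_{j,i})\big)$. This is at least $1$ by Lemma 1(c).

*Leader $x_{j,1}$.* By (9), row 2 has score $1+\kappa2^{-Z_j}$, and rows $3,\dots,K$ have scores below $-1$. All these rows have zero loss. Until the update in round $\theta_{j,1}$, row 1 has score
$$s_{j,1}D_{j,1}(u)-1-\kappa2^{-\nu_1}.$$
There are again four cases.

- *Coin 1.* As for followers, $D_{j,1}(u)=0$, so the loss is zero.
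- *Coin 0, before $\theta_{j,1}$.* The round precedes $\theta_{j,0}$, so $Z_j<b_j$. By $E_4$, Lemma 1(d) and (6), row 1 has score at most $1+\kappa2^{-b_j}$. Row 2 is therefore played.
- *Round $\theta_{j,1}$.* Now $u=u_{j,0}$, $\nu_1=n$ and $Z_j>b_j$. Row 1 has score exactly $1+\kappa2^{-b_j}$, so it is played and misses, with loss $2+\kappa2^{-b_j}$. By (6), the change in $u$ is $\rho_{j,0}\tan\Phi\;v_{j,1}=u_{j,1}-u_{j,0}$.
- *Coin 0, after $\theta_{j,1}$.* That update left row 1 with score $-1$. By Lemma 1(c) and $\langle w_1,g_j\rangle\in[1,2]$, its score remains at most $-1+\kappa$. It is not played.

*Target.* Rows $2,\dots,K$ have score $-1$, and row 1 has score $1-\langle u,e_{m+1}\rangle$. Before $\theta_{m,1}$ this score is $1$. Afterwards it is at most $1-m\sin\Phi<-1$, so row 1 is not greedy, and $E_0$ excludes coin 1. No update occurs.

This proves the claim. On $E$, the classifier $W_{T-1}$ misclassifies the target. Since the example of round $T$ is independent of $E$, (8) gives
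$$\mathrm{err}_T\ge10^{-4}e^{-Cm^3/\Lambda}\cdot\frac{m2^m}{T}\ge\frac{2^me^{-Cm^3/\Lambda}}{T}$$
for $m\ge m_0$. Section 4.3 supplies the separability bound. ∎

## Appendix B. Proof of Theorem 2

We show that a classifier with small error lies near $W_t$, and shrink the allowed distance in $O(\sqrt B\ln B)$ steps.

Take $R=1$. For a classifier $Y$ and an example $(x,y)$, let
$$\mu(Y)=\min\Big\{\langle Y_y,x\rangle,\ \min_{k\ne y}\big(-\langle Y_k,x\rangle\big)\Big\}.$$
This function of $Y$ is concave and 1-Lipschitz, and $\mu(2U)\ge2$. Define
$$a_i=2\sqrt B\Big(1-\frac1{16\sqrt B}\Big)^{i/2},\qquad\lambda_i=\frac{a_i}{16\sqrt B},$$
$$q_i(W)=\min_{\|Y-W\|\le a_i}P_{x,y}\big(\mu(Y)<1+\lambda_i\big).$$
The minimum is attained by lower semicontinuity, and we fix a measurable minimizer.

Let $I=O(\sqrt B\ln B)$ be the first index with $a_I<1$. If $\|Y-W\|\le a_I$ and $\mu(Y)\ge1$, then $\mu(W)>0$ and $W$ classifies the example correctly. Thus
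$$\mathrm{err}_T\le\mathbb E\,q_I(W_{T-1}).\tag{10}$$

Set $L=64\Lambda B^{3/2}\ln(eT)$ and $G_i=(7L\ln(eT))^i$. We prove by induction on $i\le I$ that
$$\mathbb E\,q_i(W_t)\le G_i/t\qquad(1\le t\le T).\tag{11}$$
Together, (10) and (11) give the theorem. By (2), the choice $Y=2U$ shows that $q_0(W_t)=0$.

Assume (11) for some $i<I$, and write $a=a_i$ and $\lambda=\lambda_i$. Fix $t\le T$ and $p\in(0,1]$. We claim that
$$P\big(q_{i+1}(W_t)>p\big)\le\frac{7LG_i}{pt}.\tag{12}$$
Let $h=\lceil L/p\rceil\le2L/p$. If $h>t/2$, the right side of (12) exceeds 1. Otherwise, put $s=t-h\ge t/2$ and let $Y$ attain $q_i(W_s)$. Consider three events.

1. *$q_i(W_s)>p$.* By Markov's inequality, this has probability at most $2G_i/(pt)$.

2. *Some example in rounds $s+1,\dots,t$ has $\mu(Y)<1+\lambda$.* These examples are independent of $Y$. The probability is therefore at most $h\,\mathbb E q_i(W_s)\le4LG_i/(pt)$.

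3. *$P_{x,y}(\mu(W_r)<1-\lambda)>p$ for every $r=s,\dots,t-1$.* Call this event $F$, and let $N$ count the rounds among $s+1,\dots,t$ with loss above $\lambda$. Whenever the inequality holds for $W_r$, round $r+1$ has such a loss with conditional probability at least $p/\Lambda$. Conditioning successively gives
$$\mathbb E\big[\mathbf 1_F\,2^{-N}\big]\le\Big(1-\frac p{2\Lambda}\Big)^h\le e^{-L/(2\Lambda)}.$$
Since $a\ge1$, (2) gives $N\le2B/\lambda\le32B^{3/2}$. Hence $P(F)\le1/T$.

These three probabilities sum to at most $7LG_i/(pt)$. Suppose that none of the events occurs. We show that $q_{i+1}(W_t)\le p$, according to the length of the path $W_s,\dots,W_t$.

*Length at least $a/2$.* Every constraint applied in these rounds is satisfied by $Y$ with slack $\lambda$. Summing (1) gives
$$\|W_t-Y\|^2\le a^2-\lambda a=a_{i+1}^2.$$
Since $\lambda_{i+1}\le\lambda$, the classifier $Y$ witnesses $q_{i+1}(W_t)\le q_i(W_s)\le p$.

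*Length less than $a/2$.* Choose $r\in\{s,\dots,t-1\}$ with $P_{x,y}(\mu(W_r)<1-\lambda)\le p$, and set
$$Y'=(1-2\lambda)W_r+2\lambda\,(2U).$$
By (2), $\|Y'-W_t\|\le4\lambda\sqrt B+a/2=3a/4\le a_{i+1}$. Whenever $\mu(W_r)\ge1-\lambda$, concavity gives
$$\mu(Y')\ge(1-2\lambda)(1-\lambda)+4\lambda\ge1+\lambda.$$
So $Y'$ witnesses $q_{i+1}(W_t)\le p$.

This proves (12). Integrating over $p$,
$$\mathbb E\,q_{i+1}(W_t)\le\frac1T+\int_{1/T}^1\frac{7LG_i}{pt}\,dp\le\frac{G_{i+1}}t,$$
which completes the induction. ∎

## Appendix C. Proof of Theorem 3

Take $R=1$ and let $f(W)=\|W-2U\|^2$. When $\varepsilon=1$, the vectors $z_t$ are i.i.d. Let $W^{(i)}$ be the result of applying the first $T$ projections with the $i$th omitted. It has the same law as $W_{T-1}$.

Projections are nonexpansive, so $\|W^{(i)}-W_T\|\le\|W_i-W_{i-1}\|$. Both $W^{(i)}$ and $W_T$ lie within $2\sqrt B$ of $2U$. Averaging over $i$ and using (2),
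$$\mathbb E f(W_{T-1})-\mathbb E f(W_T)\le\frac{4\sqrt B}{T}\,\mathbb E\sum_{i\le T}\|W_i-W_{i-1}\|\le\frac{8B^{3/2}}T.$$
By (1) with $\lambda=1$, and then (3), the left side is at least $3P(l_T\ge1)\ge3\,\mathrm{err}_T/K$. ∎

## References

Attia, A., Schliserman, M., Sherman, U., Koren, T., 2025. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274.

Bauschke, H. H., Borwein, J. M., 1996. On projection algorithms for solving convex feasibility problems. SIAM Review 38.

Beygelzimer, A., Pál, D., Szörényi, B., Thiruvenkatachari, D., Wei, C.-Y., Zhang, C., 2019. Bandit multiclass linear classification: efficient algorithms for the separable case. ICML.

Crammer, K., Dekel, O., Keshet, J., Shalev-Shwartz, S., Singer, Y., 2006. Online passive-aggressive algorithms. Journal of Machine Learning Research 7.

Dereziński, M., Dong, X., 2026. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593.

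Evron, I., Moroshko, E., Ward, R., Srebro, N., Soudry, D., 2022. How catastrophic can catastrophic forgetting be in linear regression? COLT.

Hardt, M., Recht, B., Singer, Y., 2016. Train faster, generalize better: stability of stochastic gradient descent. ICML.

Kakade, S. M., Shalev-Shwartz, S., Tewari, A., 2008. Efficient bandit algorithms for online multiclass prediction. ICML.

Kopecká, E., Müller, V., 2014. A product of three projections. Studia Mathematica 223.

Schliserman, M., Koren, T., 2026. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.

Zhong, H., Daucé, E., 2016. Sparse online learning with bandit feedback. Manuscript, extending their 2015 ECML-PKDD doctoral consortium paper.
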